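# The Size of Mesh-Based Solutions for Multivariate Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing mixed partial derivatives lets one estimate a function of $p$ covariates at a nearly univariate rate, but the penalized regression (PR) problem must be discretized before it can be solved. We determine how large such a mesh-based solution (MBS) has to be. For the $L_1$ penalty (Hardy–Krause variation) on $n$ scattered points, the standard exact formulation has order $n^p$ parameters. We show that no choice of knots, interpolator and differences improves this exponent if the penalty is to be reproduced with vanishing relative error. Inequality constraints change the answer. We construct an exact MBS of size $O(n^{p/2})$, or $O(n\log n)$ in the plane, and prove that the exponent $p/2$ is optimal among all linear programming descriptions of the penalty, even approximate ones. Both lower bounds are unconditional and hold for random designs. For every $L_\ell$ penalty with $\ell>1$, in contrast, an accurate mesh can be built in time polynomial in both $n$ and $p$.

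## 1 Introduction

Suppose that $n$ pairs $(x_i,y_i)$ are observed, with $x_i\in U=[0,1)^p$, $p\ge2$, and
$$y_i=f^*(x_i)+w_i$$
for independent centered errors $w_i$. We identify a function with its values at the design, and write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical $L_2$ norm and inner product. The PR estimate is
$$\hat f\in\operatorname*{argmin}_f L(f),\qquad L(f)=\|y-f\|_n^2+\lambda P(f).\tag{1}$$
We study the penalties
$$P_\ell(f)=\sum_{\emptyset\ne S\subseteq\{1,\dots,p\}}\int\big|\partial^Sf(x_S,0)\big|^\ell\,dx_S,\qquad 1\le \ell<\infty,\tag{2}$$
where $\partial^S$ differentiates once in each coordinate of $S$ and the other coordinates are set to zero. The penalty $P_1$ is the Hardy–Krause variation. It defines a multivariate fused lasso and underlies the highly adaptive lasso (Benkeser and van der Laan, 2016). Over its unit ball, least squares has squared error $n^{-2/3}$, up to logarithms, in every fixed dimension (Bibaut and van der Laan, 2019; Fang et al., 2021).

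Ortiz and Simon (2021) proposed replacing problems such as (1) by
$$\min_\theta\ \|y-O\theta\|_n^2+\lambda P_D(\theta).\tag{3}$$
Here $\theta$ lives on a mesh, $O$ is a linear interpolator, and $P_D(\theta)=\|\mathcal D\theta\|_\ell^\ell$ is a Riemann sum of differences. Their multivariate example is the bivariate fused lasso. Their theory assumes uniform bounds on the interpolation error and the Riemann error. They leave open the rates of these errors, and the behavior of MBS in high dimension.

We answer these questions for mixed partials. If there is no interpolation error at the design and the relative Riemann error tends to zero slowly, the answers are as follows.

| Penalty | Form of (3) | Smallest size |
|---|---|---|
| $\ell=1$ | any $O$ and $\mathcal D$ | $n^{p+o(1)}$ |
| $\ell=1$ | linear inequality constraints also allowed | $n^{p/2+o(1)}$ |
| $\ell>1$ | weighted knots | at most $n^{\max(1,q/2)+o(1)}$, where $q=\ell/(\ell-1)$ |

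The upper bounds hold for every design. The lower bounds hold with high probability for a random design, even if the mesh is chosen after seeing it. If an interpolation error $\delta$ is tolerated, the first two rows hold with $\min(n,1/\delta)$ in place of $n$.

Section 2 defines the class of discretizations and constructs the one of size $n^{p/2}$. Section 3 compares the results with earlier work. Section 4 constructs the mesh for $\ell>1$. The theorems are stated in Section 5 and proved in the supplement.

## 2 MBS Optimization

Put $h_t(x)=\mathbf 1\{x\ge t\}$, with the inequality read coordinatewise. We work with functions
$$f=\beta+\int h_t\,d\mu(t),$$
where $\mu$ is a finite signed measure on $U\setminus\{0\}$. Then $P_1(f)=|\mu|(U)$. Let $\nu$ be Lebesgue measure on $[0,1)$ plus a unit atom at $0$. For $\ell>1$ we have $P_\ell(f)=\int|g|^\ell d\nu^{\otimes p}$ if $\mu=g\,\nu^{\otimes p}$, and $P_\ell(f)=\infty$ if there is no such density. For smooth $f$ these definitions agree with (2).

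The lower-order terms of (2) are anchored at zero, whereas the general penalty of Ortiz and Simon integrates them over the whole cube. Our lower bounds cover both conventions. Call a seminorm $P$ *admissible* if, for some $c>0$,
$$P(f)\ge|\mu|\big((0,1)^p\big),\qquad P(f)\ge cP_1(f),\qquad \limsup_{t\to(1,\dots,1)}P(h_t)\le1.\tag{4}$$
Clearly $P_1$ is admissible. So is $\sum_{S\ne\emptyset}\int_{(0,1)^p}|\partial^Sf|$. Its top term is $|\mu|((0,1)^p)$. Its $S$th term is at least the mass of $|\mu|$ on the face $\{t:t_j>0\Leftrightarrow j\in S\}$, minus the mass on faces indexed by strict supersets of $S$. Downward induction on $S$ gives the second condition. For $t$ in the open cube, its value at $h_t$ is $\sum_{S\neq\emptyset}\prod_{j\notin S}(1-t_j)$, which gives the third.

### 2.1 Schemes and Their Errors:

A *scheme* consists of a parameter set $\Theta$, a linear map $O$ into $\mathbb R^n$, and a penalty $P_D$. It may depend on the design in any way, but not on $y$. For $\ell=1$ we consider two kinds.

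- A *plain* scheme has $\Theta=\mathbb R^k$ and $P_D(\theta)=\|\mathcal D\theta\|_1$ for an arbitrary $m\times k$ matrix $\mathcal D$.
- A *constrained* scheme has $\Theta=\{\theta\in E:G\theta\ge0\}$, where $E$ is a finite-dimensional vector space and $G:E\to\mathbb R^m$ is linear. Its penalty is linear, and nonnegative on $\Theta$.

In both cases the *size* is $m$. Plain schemes include every $\ell=1$ MBS of Ortiz and Simon and every lasso on a dictionary. Constrained schemes include every linear programming description of the penalty. In particular, a plain scheme of size $m$ can be written as a constrained scheme of size $2m$.

Let $\|v\|_{n,1}=n^{-1}\sum_i|v_i|$. A scheme is *$(\epsilon,\delta)$-accurate* for $P$ if the following hold.

- **(A1)** For each $f$ with finite penalty there is $\theta\in\Theta$ with $P_D(\theta)\le(1+\epsilon)P(f)$ and $\|O\theta-f\|_{n,1}\le\delta P(f)$.
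- **(A2)** For each $\theta\in\Theta$ there is $f$ with $P(f)\le(1+\epsilon)P_D(\theta)$ and $\|O\theta-f\|_{n,1}\le\delta P_D(\theta)$.

These are scale-free versions of the two hypotheses in the sub-optimality lemma of Ortiz and Simon, with Riemann error $\epsilon$ and interpolation error $\delta$. We ask only that the interpolation error be small on average over the design.

If $\delta=0$, the fitted values of (3) are those of a function $\tilde f$ with $L(\tilde f)\le(1+\epsilon)^2\inf L$. If also $\epsilon=0$, we call the scheme *exact*. It then solves (1) for every $y$ and $\lambda$.

### 2.2 Choosing the Mesh:

We now construct a small exact scheme for $P_1$. We partition the knot space recursively, and store only the one-dimensional marginals of $\mu$ on each cell.

A cell is a product $B=B_1\times\dots\times B_p$ of nonempty intervals. Observation $i$ *cuts* side $j$ if $B_j$ contains both a point $\le x_{ij}$ and a point $>x_{ij}$. It is *active* in $B$ if it cuts at least two sides. Let $\mathcal A(B)$ be the set of active observations.

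We grow a tree from the root $U$ by the weighted median rule of Chan (2013). A cell with no active observation is a leaf. For any other cell, at depth $d$, set $\kappa_j=(j-1-d)\bmod p$. For each observation $i$ and each two sides $j,j'$ that it cuts, give the pair $(i,\{j,j'\})$ the weight $2^{(\kappa_j+\kappa_{j'})/p}$.

Let $j_0$ be the axis with $\kappa_{j_0}=0$, and let $c$ be a weighted median of the values $x_{ij_0}$ over the pairs involving $j_0$. The children of $B$ are $B\cap\{t_{j_0}\le c\}$ and $B\cap\{t_{j_0}>c\}$. If no pair involves $j_0$, the only child is a copy of $B$.

Write $\mathcal A^+(B)$ for the active set of the parent of $B$, with $\mathcal A^+=\{1,\dots,n\}$ at the root. Then $\mathcal A(B)\subseteq\mathcal A^+(B)$. Each cell and axis receives a coarse and a fine univariate mesh,
$$D_j(B)=\{x_{ij}:i\in\mathcal A(B)\}\cup\{1\},\qquad D_j^+(B)=\{x_{ij}:i\in\mathcal A^+(B)\}\cup\{1\}.$$
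Knots $a_1<a_2<\cdots$ define bins $[0,a_1],(a_1,a_2],\dots$.

### 2.3 Choosing the Parameters and the Interpolator:

There is one parameter $\theta(B,j,a)$ for each cell $B$, axis $j$ and knot $a\in D_j^+(B)$. It stands for $\mu\{t\in B:t_j\le a\}$, where $\mu\ge0$. We impose three constraints.

- **(M1)** The increment of $\theta(B,j,\cdot)$ over each bin, starting from the value zero, is nonnegative. It is zero if the bin misses $B_j$.
- **(M2)** The total $\theta(B,j,1)$ does not depend on $j$.
- **(M3)** If $B$ is not a leaf, then $\theta(B,j,a)=\sum_{B'}\theta(B',j,a)$ for every $a\in D_j(B)$, where $B'$ runs over the children of $B$.

For $i\in\mathcal A^+(B)\setminus\mathcal A(B)$, the set $\{t\in B:t\le x_i\}$ is either empty or equal to $\{t\in B:t_j\le x_{ij}\}$ for some $j$. Accordingly, set $\omega_i(B)=0$ or $\omega_i(B)=\theta(B,j,x_{ij})$. For $i\in\mathcal A(B)$, set $\omega_i(B)=\sum_{B'}\omega_i(B')$.

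The interpolator $\Omega_{x_i}(\theta)$ is the value of $\omega_i$ at the root. The mass $|\theta|$ is the total (M2) at the root.

### 2.4 Writing the Marginal MBS Problem:

We use one copy of the parameters for each sign of $\mu$. The *marginal scheme* is the quadratic program
$$\min_{\beta,\theta^+,\theta^-}\ \frac1n\sum_{i=1}^n\Big(y_i-\beta-\Omega_{x_i}(\theta^+)+\Omega_{x_i}(\theta^-)\Big)^2+\lambda\big(|\theta^+|+|\theta^-|\big),\tag{5}$$
where $\theta^+$ and $\theta^-$ each satisfy (M1)–(M3). One pass from the leaves to the root turns a solution of (5) into a solution of (1), as described in Section 7.1.

## 3 Comparisons to Other Methods

**Exact and sieve formulations.** Fang et al. (2021) reduce Hardy–Krause regression to a lasso with one column for each distinct vector $h_t$, of which there can be order $n^p$. Implementations of the highly adaptive lasso keep about $2^pn$ columns, which gives a sieve estimator (Munch et al., 2024). Problem (5) is exact at roughly the square root of the first size. Theorem 5.2 shows that a dictionary of the second size must distort the penalty.

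**Computational geometry.** The dual norm of $P_1$ is the largest absolute value of a signed sum of orthant indicators. Chan (2013), improving on Overmars and Yap (1991), computes such maxima in time $O(n^{p/2})$ for $p\ge3$. The marginal scheme is obtained by dualizing his recursion, in the spirit of Martin et al. (1990). Section 7.2 uses the range trees of Bentley (1980).

Backurs et al. (2016) show that the exponent $p/2$ is optimal for computing these maxima exactly on worst-case inputs, assuming a conjecture on weighted cliques. Related NP-hardness results are due to Gnewuch et al. (2009). Our lower bounds concern the size of a formulation. They need no conjecture, allow constant relative error, and apply to random designs.

**Lower bound techniques.** The bound for plain schemes is a Gaussian type argument from Banach space theory. Kashin and Temlyakov (1998) found a related obstruction to sampling the uniform norm of hyperbolic cross polynomials.

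The bound for constrained schemes uses the factorization method of Yannakakis (1991). Its test functions and its main inequality are modeled on work on unique disjointness (Razborov, 1992; Fiorini et al., 2015; Braun et al., 2015). The use of sunflowers follows Razborov (1985) and Lovett et al. (2022). For related polytopes, Gajarský et al. (2018) obtain an exponent that is correct up to a constant factor. Here we need the exact exponent, in a form that survives approximation.

**Exponents above one.** The case $\ell=2$ is kernel ridge regression; see Schuler et al. (2024) for a related estimator. Tensor kernels treat even values of $q=\ell/(\ell-1)$ (Salzo et al., 2018). Celentano et al. (2021) find a contrast between $\ell=1$ and $\ell>1$ for random features, under distributional assumptions. Theorem 5.4 needs no assumption on the design. It applies known row sampling results one coordinate at a time, a device used for other problems by Ahle et al. (2020) and Feng et al. (2024).

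## 4 High-Dimensional MBS

Fix $\ell>1$, put $q=\ell/(\ell-1)$, and let $p$ be arbitrary. A measure $\rho$ with atoms $t_1,\dots,t_m$ and masses $\rho_1,\dots,\rho_m$ defines the scheme
$$O(\beta,\theta)=\beta+\sum_{k=1}^m\rho_k\theta_kh_{t_k},\qquad P_D(\beta,\theta)=\sum_{k=1}^m\rho_k|\theta_k|^\ell.\tag{6}$$

Let $\nu_j$ be obtained from $\nu$ by rounding up to the next value in $\{x_{1j},\dots,x_{nj}\}$ and discarding the mass beyond the largest one. The choice $\rho=\nu_1\otimes\dots\otimes\nu_p$ is exact, but has up to $n^p$ atoms. We thin this product while forming it, using the following result.

**Row sampling** (Cohen and Peng, 2015; Woodruff and Yasuda, 2023). *Fix $q\ge1$. Given an $N\times n$ matrix $H$ and $\eta,\pi\in(0,1/2)$, a randomized polynomial time algorithm returns weights $s_k\ge0$ with the following properties, except with probability $\pi$. At most $Cn^{\max(1,q/2)}\eta^{-2}\log^C(Nn/(\eta\pi))$ weights are nonzero, and*
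$$e^{-\eta}\|Hu\|_q^q\le\sum_ks_k|(Hu)_k|^q\le e^{\eta}\|Hu\|_q^q\qquad\text{for all }u\in\mathbb R^n.$$

Start with the unit mass $\rho^{(0)}$ on a single point. For $j=1,\dots,p$, form the matrix with one row for each atom $t$ of $\rho^{(j-1)}\otimes\nu_j$, namely
$$(\text{mass of }t)^{1/q}\,\Big(\prod_{k\le j}\mathbf 1\{t_k\le x_{ik}\}\Big)_{i\le n}.$$
Sample its rows with $\eta=c\epsilon/p$, and multiply the masses by the returned weights to get $\rho^{(j)}$. Finally, sample the atoms of $\rho^{(p)}$ once more with $\eta=c\epsilon$. We call the result $\rho$ the *sequential mesh*.

Points at which predictions are wanted can be appended to the design, without adding terms to the loss.

## 5 MBS Theory

In the first three theorems $p\ge2$ is fixed. Let $n\ge2$ and $0\le\delta\le1/2$, and put
$$M=\min(n,1/\delta).$$

**Theorem 5.1.** *(Sufficient Size)* *For the penalty $P_1$ and any design, the following hold.*

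*(a) A tensor mesh gives a $(0,\delta)$-accurate plain scheme of size $O(M^p)$.*

*(b) The marginal scheme (5) is exact. Its numbers of parameters, constraints and nonzero coefficients are $O(n^{p/2})$ if $p\ge3$, and $O(n\log n)$ if $p=2$.*

*(c) There is a $(0,\delta)$-accurate constrained scheme of size $O(M^{p/2}\log^CM)$.*

*Proof.* See Sections 7.1 and 7.2.

Part (a) is standard and is included for comparison. Our main result is that neither exponent can be lowered.

**Theorem 5.2.** *(Necessary Size)* *Let $P$ be admissible. Let the $x_i$ be independent draws from a density that is bounded away from zero on $U$. On an event whose probability tends to one, the following hold for all schemes simultaneously as $M\to\infty$.*

*(a) For fixed $\epsilon\ge0$, every $(\epsilon,\delta)$-accurate plain scheme has*
$$m\ge M^{p/(1+\epsilon)^4-o(1)}.$$
*The same bound holds for its number $k$ of parameters.*

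*(b) For $\epsilon\le1/(30p^3)$, every $(\epsilon,\delta)$-accurate constrained scheme has*
$$m\ge M^{p/2}/\log^CM.$$

*Proof.* See Sections 7.3 and 7.4.

Together, the two theorems give the best uniform interpolation error at size $m$ when the Riemann error vanishes. It is $m^{-1/p+o(1)}$ for plain schemes and $m^{-2/p+o(1)}$ for constrained schemes, until it reaches the scale $1/n$.

### 5.1 Approximating the Estimate Itself:

A scheme might violate (A1) or (A2) and still return nearly the right fitted values. For bounded responses, this also requires an exponent that grows linearly with $p$.

**Theorem 5.3.** *(Closeness of Fits)* *Take $P$, the design and the event of Theorem 5.2. Let $1/n\le\lambda\le\tau\le n^{-c}$ for a fixed $c>0$. Suppose that, for every $y\in[-1,1]^n$, the fitted values of (1) and (3) differ by at most $\tau$ in $\|\cdot\|_n$. Then*
$$m\ge\tau^{-(p-1)/2+o(1)}\ \text{ for plain schemes},\qquad m\ge\tau^{-(p-1)/4+o(1)}\ \text{ for constrained schemes}.$$

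*Proof.* See Section 7.5.

For example, take $\lambda=n^{-2/3}$ and let $\tau=n^{-1/3}$, the order of the statistical error up to logarithms. A plain scheme then needs size $n^{(p-1)/6-o(1)}$. We do not claim that the exponents in Theorem 5.3 are sharp.

These lower bounds concern solving (1) uniformly in the response. They do not prevent a different and cheaper estimator from having a similar risk.

### 5.2 Growing Dimension:

**Theorem 5.4.** *(Dimension Dichotomy)* *Let $p$ be part of the input, and let $0<\epsilon<1/2$.*

*(a) Fix $\ell>1$. For any design, the sequential mesh is computed in time polynomial in $n$, $p$ and $1/\epsilon$. With probability at least $1-1/n$, the scheme (6) is $(\epsilon,0)$-accurate for $P_\ell$ and*
$$m\le Cn^{\max(1,q/2)}\epsilon^{-2}\log^C(np/\epsilon),$$
*where $C$ depends only on $\ell$.*

*(b) For $P_1$, no randomized algorithm approximates $\min L$ within a factor $1+\epsilon$ in time polynomial in the input length and $1/\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

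*Proof.* See Section 7.6.

Thus, for every $\ell>1$, problem (1) reduces to a convex program whose size grows only polylogarithmically with the number of covariates.

## 6 Conclusion

For the multivariate fused lasso, better knots, interpolators or difference stencils cannot improve on the exponent of the tensor mesh. Monotonicity constraints on marginals halve that exponent, and no linear programming description does better. For $\ell>1$, an exponent that does not depend on the dimension suffices.

Our constructions are for the anchored penalties (2). It remains open whether they have analogues when the lower-order terms are integrated over the cube. The sharp exponents for higher-order mixed partials and for semidefinite formulations are also open, and we have not studied the numerical performance of (5).

---

## SUPPLEMENTAL MATERIALS

## 7 Notation and Theory

In Sections 7.1–7.5, constants may depend on $p$, the penalty, the design density, and any fixed $\epsilon$ and $\eta$. In Section 7.6 they depend only on $\ell$.

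### 7.1 Exactness and Size of the Marginal Scheme

We prove Theorem 5.1(b).

*Size.* Let $W(B)$ be the total weight of the pairs in $B$. Each weight lies in $[1,4)$, so $|\mathcal A(B)|\le W(B)$, and $W\le2p^2n$ at the root.

No new pair appears in a child. A surviving pair that does not involve the split axis has its weight multiplied by $2^{-2/p}$. A surviving pair that involves it has its weight multiplied by $2^{1-2/p}$. Such a pair survives in the lower child only if $x_{ij_0}<c$, and in the upper child only if $x_{ij_0}>c$. By the choice of the median, at most half of the weight of these pairs reaches either child. Hence $W(B')\le2^{-2/p}W(B)$.

There are at most $2^d$ cells at depth $d$, and all are leaves once $2^d>(2p^2n)^{p/2}$. Therefore
$$\sum_B|\mathcal A(B)|\le\sum_{d:\,2^d\le(2p^2n)^{p/2}}2p^2n\,2^{d(1-2/p)}.$$
This is $O(n^{p/2})$ for $p\ge3$ and $O(n\log n)$ for $p=2$. A cell contributes $O(|\mathcal A^+(B)|)$ parameters, constraints and nonzero coefficients, including those of the interpolator. Since $\sum_B|\mathcal A^+(B)|\le n+2\sum_B|\mathcal A(B)|$, the size bound follows.

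*From measures to parameters.* Given $\mu\ge0$, set $\theta(B,j,a)=\mu\{t\in B:t_j\le a\}$. Then (M1)–(M3) hold, $|\theta|=\mu(U)$, and $\Omega_{x_i}(\theta)=\mu\{t\le x_i\}$. Applying this to the positive and negative parts of a signed measure proves (A1) with $\epsilon=\delta=0$.

*From parameters to measures.* Let $\theta$ satisfy (M1)–(M3). Working from the leaves upward, we construct a finitely supported measure $\mu_B\ge0$ on each cell such that
$$\mu_B\{t_j\le a\}=\theta(B,j,a)\quad(a\in D_j^+(B)),\qquad\mu_B\{t\le x_i\}=\omega_i(B)\quad(i\in\mathcal A^+(B)).\tag{7}$$

At a leaf, start with an atom of mass $\theta(B,1,1)$ anywhere in $B$. At any other cell, start with $\sum_{B'}\mu_{B'}$. By (M2), or by (M3) and induction, the starting measure satisfies (7) for $a\in D_j(B)$ and $i\in\mathcal A(B)$.

Now treat the axes in turn. The mass in each bin of $D_j(B)$ equals the sum of the prescribed increments over the finer bins of $D_j^+(B)$ inside it. By (M1), these increments are nonnegative, and every fine bin with a positive increment meets $B_j$. We can therefore move mass along axis $j$, staying in $B$ and in the same coarse bin, until each fine bin has its prescribed mass. Atoms are split when necessary.

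This move leaves the other marginals unchanged. It also leaves $\mathbf 1\{t\le x_i\}$ unchanged for active $i$, because $x_{ij}$ is a coarse knot. After all axes have been treated, the first part of (7) holds, and so does the second part for active $i$. For inactive $i$, the second part follows from the first and the definition of $\omega_i(B)$.

At the root we obtain a measure of mass $|\theta|$ whose distribution function equals $\Omega_{x_i}(\theta)$ at each $x_i$. Do this for $\theta^+$ and $\theta^-$, subtract, and move any atom at $0$ into the intercept. This proves (A2) with $\epsilon=\delta=0$. ∎

### 7.2 Interpolation Error on Coarser Meshes

*Proof of Theorem 5.1(a).* On each axis, take as knots the largest design value and the order statistics whose ranks are multiples of $\lfloor\delta n/p\rfloor+1$. There are $O(M)$ of them. Use the lasso on the functions $h_t$, with $t$ in the product mesh and a free intercept. Condition (A2) is immediate.

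If $h_t$ does not vanish on the design, rounding $t$ up to the mesh changes $h_t(x_i)$ for at most $\delta n$ indices. Integrating against $\mu$ gives (A1). ∎

*Proof of Theorem 5.1(c).* If $\delta\le1/n$, use part (b). Otherwise let $J$ be the least positive integer with $2(J+2)^{p-1}2^{-J}\le\delta$, so that $2^J=O(M\log^{p-1}M)$. Repeat some observations so that their number is $2^b\in[n,2n)$. If $b<J$, part (b) again suffices, so assume $b\ge J$.

Sort the observations by their first coordinate, and form all dyadic blocks of consecutive indices of size at least $2^{b-J}$. Sort each block by the second coordinate, and form its dyadic sub-blocks of size at least $2^{b-J}$. Continue through all $p$ coordinates. There are at most $(J+1)^p2^J$ final blocks.

Given $t$, the indices with $x_{i1}\ge t_1$ form a terminal segment. Select the maximal blocks inside it. There is at most one of each size, and together they omit fewer than $2^{b-J}$ indices of the segment. Repeat inside each selected block with the next coordinate. The selected final blocks are disjoint subsets of $\{i:x_i\ge t\}$, and they omit at most $(J+2)^{p-1}2^{b-J}$ of its members.

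At stage $j$, a sub-block of a selected block is selected exactly when $a<t_j\le a'$. Here $a'$ is its least $j$th coordinate and $a$ is that of its dyadic parent; the lower condition is absent if it has no parent. So the indicator that a final block is selected is a signed sum of at most $2^p$ terms $h_t(x')$.

We thus obtain $O(M\log^CM)$ auxiliary points $x'_k$ and a fixed matrix $Q$ such that
$$\big\|h_t-Q\,(h_t(x'_k))_k\big\|_{n,1}\le\delta\qquad\text{for all }t.$$
Take the marginal scheme for the auxiliary points, compose $\Omega$ with $Q$, and keep the free intercept. Integrating the last display against the measures of Section 7.1 gives (A1) and (A2). Part (b) bounds the size. ∎

### 7.3 Test Functions on a Random Design

For $F\in C_c^\infty((0,1)^d)$, write $\Lambda(F)=\|\partial_1\cdots\partial_dF\|_\infty$.

**Lemma 7.1.** *(Random Quadrature)* *For the design of Theorem 5.2, the following holds with probability tending to one. For every $F\in C_c^\infty((0,1)^p)$ there is $u\in\mathbb R^n$ with*
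$$\sum_iu_i=0,\qquad\|u\|_\infty\le C\Lambda(F),\qquad\sup_{t\in U}|\langle u,h_t\rangle_n-F(t)|\le C\Lambda(F)\frac{(\log n)^{3p+1}}n.$$

*Proof.* The design distribution is a mixture with a uniform component. With probability tending to one, the sample therefore contains $\lfloor cn\rfloor$ independent uniform points. Giving the other points weight zero changes only the constants, so we may assume the design is uniform.

Choose $J$ with $2^J\le n/(\log n)^{2p+2}<2^{J+1}$. Give the univariate constant function level $0$, and give Haar functions with support length $2^{1-k}$ level $k$. Let $V$ be spanned by the tensor products whose levels sum to at most $J$. It contains the indicator of every dyadic box of volume at least $2^{-J}$.

Normalize each such product $H$ to take the values $\pm1$ on its support $R_H$. Every $g\in V$ can be written as
$$g=\sum_H\Big(\int gH\Big)\frac{H}{|R_H|},\qquad\sum_H\Big|\int gH\Big|\le(J+1)^p\|g\|_1.$$
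The inequality holds because products with the same vector of levels have disjoint supports. There are at most $(J+1)^p2^J$ functions $H/|R_H|$, and each has supremum and second moment at most $2^J$.

Let $\sigma_i$ be independent random signs. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and Bernstein's inequality give
$$\mathbb E\sup_{g\in V,\,\|g\|_1\le1}\big|\|g\|_{n,1}-\|g\|_1\big|\le4(J+1)^p\,\mathbb E\max_H\Big|\frac1n\sum_i\frac{\sigma_iH(x_i)}{|R_H|}\Big|\le CJ^p\sqrt{\frac{J2^J}n}\to0.$$
So, with probability tending to one, $\frac12\|g\|_1\le\|g\|_{n,1}\le2\|g\|_1$ for all $g\in V$. We work on this event.

Put $\psi=(-1)^p\partial_1\cdots\partial_pF$, so that $F(t)=\int\psi h_t$. On $V$ we have $|\int\psi g|\le2\Lambda(F)\|g\|_{n,1}$. By the Hahn–Banach theorem there is $u$ with $\|u\|_\infty\le2\Lambda(F)$ and $\langle u,g\rangle_n=\int\psi g$ on $V$. Taking $g=1$ shows that $\sum_iu_i=0$.

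For each $t$ there are $g^-\le h_t\le g^+$ in $V$ with
$$\int(g^+-g^-)\le(J+2)^{p-1}2^{-J}.$$
To see this, write $[t_1,1)$ as a disjoint union of dyadic intervals of distinct lengths $2^{-k}$, $0\le k\le J$, and a remainder inside one dyadic interval of length $2^{-J}$. Over the interval containing the remainder, use the bounds $0$ and $1$. Over an interval of length $2^{-k}$, use induction on $p$ with $J-k$ in place of $J$.

It follows that
$$|\langle u,h_t\rangle_n-F(t)|\le\|u\|_\infty\|g^+-g^-\|_{n,1}+\Lambda(F)\|g^+-g^-\|_1\le5\Lambda(F)(J+2)^{p-1}2^{-J},$$
which is the claimed bound. ∎

From now on we work on the event of Lemma 7.1. Suppose that $|F|\le1$ and that the supremum in the lemma is at most $e$. Integrating against $\mu$ and using (4) gives
$$|\langle u,f\rangle_n|\le|\mu|\big((0,1)^p\big)+eP_1(f)\le(1+Ce)P(f).\tag{8}$$

A *test* in dimension $d$ is a function $F\in C_c^\infty((0,1)^d)$ with $|F|\le1$ and $\Lambda(F)\le M/(\log M)^{3p+2}$. Let $I\subset(0,1)$ be a nondegenerate closed interval that does not depend on $M$. A scheme has *property* $\mathrm T(d,A,\eta)$ if there are linear functionals $\xi_F$, one for each test, and points $\theta_t\in\Theta$, one for each $t\in I^d$, such that
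$$\xi_F\le AP_D\ \text{ on }\Theta,\qquad P_D(\theta_t)\le A,\qquad|\xi_F(\theta_t)-F(t)|\le\eta.\tag{9}$$

**Lemma 7.2.** *(Transfer)* *Fix $\epsilon\ge0$ and $\eta>0$. For large $M$, every $(\epsilon,\delta)$-accurate scheme has property $\mathrm T(p,1+\epsilon+\eta,\eta)$.*

*Proof.* Let $u_F$ be given by Lemma 7.1, and put $\xi_F(\theta)=\langle u_F,O\theta\rangle_n$. Since $M\le n$ and $\delta\le1/M$, both the quadrature error and $\delta\|u_F\|_\infty$ are $O(1/\log M)$, uniformly over tests. By (A2) and (8), $\xi_F\le(1+\epsilon+o(1))P_D$.

By (4), we can choose $I$ so that $(1+\epsilon)P(h_t)\le1+\epsilon+\eta$ on $I^p$. Apply (A1) to $h_t$ to obtain $\theta_t$. Then $\xi_F(\theta_t)=\langle u_F,h_t\rangle_n+o(1)=F(t)+o(1)$. ∎

### 7.4 Lower Bounds on the Size

Take equally spaced points $s_1<\dots<s_N$ spanning $I$. Choose smooth bumps with disjoint compact supports in $(0,1)$, values in $[0,1]$, and derivatives $O(N)$, such that the $a$th bump equals $1$ at $s_a$. For $z\in[-1,1]^N$, let $\phi_z$ be their linear combination with coefficients $z(a)$.

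Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $I^d$. For $v\in[N]^d=\{1,\dots,N\}^d$, write $\theta_v$ for $\theta_t$ at $t=(s_{v_1},\dots,s_{v_d})$.

**Lemma 7.3.** *(Plain Schemes)* *A plain scheme with property $\mathrm T(d,A,\eta)$, where $\eta<1$, satisfies*
$$\log(2m)\ge(1-\eta-o(1))^2A^{-4}\,d\log M.$$

*Proof.* Take $N=\lfloor cM/(\log M)^{3p+2}\rfloor$. For small $c$, the $T=d2^N$ functions
$$F_{j,\sigma}(t)=\chi(t)\phi_\sigma(t_j),\qquad j\le d,\quad\sigma\in\{-1,1\}^N,$$
are tests. By (9) and the Hahn–Banach theorem, their functionals have the form $\theta\mapsto a_{j,\sigma}^\top\mathcal D\theta$ with $\|a_{j,\sigma}\|_\infty\le A$.

Let $g_{j,\sigma}$ be independent standard Gaussians, and put
$$X_v=\sum_{j,\sigma}g_{j,\sigma}\,a_{j,\sigma}^\top\mathcal D\theta_v,\qquad Y_v=\sum_{j,\sigma}g_{j,\sigma}\,\sigma(v_j).$$
We have $\|\mathcal D\theta_v\|_1\le A$, and each of the $m$ coordinates of $\sum g_{j,\sigma}a_{j,\sigma}$ has variance at most $A^2T$. Therefore
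$$\mathbb E\max_vX_v\le A^2\sqrt{2T\log(2m)}.$$
By (9), $Y_v-X_v$ has variance at most $\eta^2T$, so
$$\mathbb E\max_v(Y_v-X_v)\le\eta\sqrt{2Td\log N}.$$

The $dN$ variables $\sum_\sigma g_{j,\sigma}\sigma(a)$ are uncorrelated Gaussians, and hence independent, with variance $2^N$. Since $Y_v$ is additive in the coordinates of $v$,
$$\mathbb E\max_vY_v=(1-o(1))\,d\sqrt{2\cdot2^N\log N}=(1-o(1))\sqrt{2Td\log N}.$$
Combine the three bounds, and use $\log N\sim\log M$. ∎

**Lemma 7.4.** *(Constrained Schemes)* *Let $A\ge1$ and $\gamma=A^2-1+\eta\le1/(10d^3)$. For large $M$, a constrained scheme with property $\mathrm T(d,A,\eta)$ has $m\ge M^{d/2}/\log^CM$.*

*Proof.* Take $N=\lfloor c(M/(\log M)^{3p+2})^{1/2}\rfloor$. We may assume that $m+1\le N^d$.

*Step 1: a nonnegative factorization.* For $z=(z_1,\dots,z_d)$ with $z_j\in\{0,1\}^N$, define
$$F_z(t)=\chi(t)\Big[1-d^{-2}\Big(\sum_j\phi_{z_j}(t_j)-1\Big)^2\Big].$$
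This function takes values in $[0,1]$. When the square is expanded, each term oscillates in at most two coordinates. So $\Lambda(F_z)\le CN^2$, and $F_z$ is a test if $c$ is small.

Put $z[v]=\sum_jz_j(v_j)$ and $S(z,v)=A^2-\xi_{F_z}(\theta_v)$. By (9),
$$\big|S(z,v)-d^{-2}(z[v]-1)^2\big|\le\gamma,\tag{10}$$
and in particular $S\le2$.

The linear functional $AP_D-\xi_{F_z}$ is nonnegative on $\{G\theta\ge0\}$. By Farkas' lemma it equals $a(z)^\top G\theta$ for some $a(z)\ge0$. Hence
$$S(z,v)=a(z)^\top G\theta_v+A\big(A-P_D(\theta_v)\big)=\sum_{r=1}^{m+1}a_r(z)b_r(v),\qquad a_r,b_r\ge0.\tag{11}$$

*Step 2: decomposition into sunflowers.* Identify $v$ with the $d$-element set $\{(j,v_j):j\le d\}$. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one core. The parts outside the core are its petals. Any family of more than $d!R^d$ sets of size $d$ contains a sunflower with $R$ members (Erdős and Rado, 1960). Take $R=\lceil14d\,4^d\log N\rceil$.

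While the support of $b_r$ contains such a sunflower, subtract the largest multiple of its indicator that keeps $b_r$ nonnegative. Each subtraction shrinks the support. This writes $b_r$ as a nonnegative combination of at most $N^d$ sunflower indicators, plus a remainder $b_r'$. We have $0\le b_r'\le b_r$, and $b_r'$ has at most $d!R^d$ nonzero entries. At most $N^{2d}$ sunflowers are used in all, and they do not depend on $z$.

*Step 3: choosing $z$.* Draw all bits of $z$ independently and uniformly. We claim that each of these sunflowers $\mathcal S$ satisfies
$$\#\{v\in\mathcal S:z[v]=0\}\le2\,\#\{v\in\mathcal S:z[v]=1\},\tag{12}$$
except with probability $N^{-3d}$.

If $z$ has a one on the core, the left side of (12) is zero. So condition on $z$ vanishing on the core. The petals are disjoint and have a common size $e$ with $1\le e\le d$. The $R$ variables
$$2\cdot\mathbf 1\{z[v]=1\}-\mathbf 1\{z[v]=0\},\qquad v\in\mathcal S,$$
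are then independent. They lie in $[-1,2]$ and have mean $(2e-1)2^{-e}\ge2^{-d}$. By Hoeffding's inequality, their sum is negative with probability at most $\exp(-2R4^{-d}/9)\le N^{-3d}$. This proves the claim.

For large $N$ we can therefore fix $z$ such that (12) holds for every sunflower used, and each $z_j$ has at least $N/3$ zeros. Let $Z_k=\#\{v:z[v]=k\}$. Then $Z_0\ge(N/3)^d$. The ratio $Z_1/Z_0$ is the sum over $j$ of the ratio of ones to zeros in $z_j$, so $Z_1\le2dZ_0$.

*Step 4: counting.* By Step 2 and (12),
$$\sum_{z[v]=0}b_r(v)\le2\sum_{z[v]=1}b_r(v)+\sum_vb_r'(v).$$
Multiply by $a_r(z)$ and sum over $r$. Since $a_r(z)b_r'(v)\le S(z,v)\le2$, relations (10) and (11) give
$$(d^{-2}-\gamma)Z_0\le2\gamma Z_1+2(m+1)\,d!\,R^d.$$
Finally, $(1+4d)\gamma\le1/(2d^2)$, so
$$m+1\ge\frac{(N/3)^d}{4d^2\,d!\,R^d}\ge c\Big(\frac N{\log N}\Big)^d.$$
The choice of $N$ gives the result. ∎

*Proof of Theorem 5.2.* For (a), combine Lemmas 7.2 and 7.3, and let $\eta\downarrow0$.

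For the bound on $k$, recall that a subspace of $L_1$ of dimension at most $k$ is $(1+\eta)$-isomorphic to a subspace of $\ell_1^{m'}$ with $m'\le C\eta^{-2}k\log(2k)$ (Talagrand, 1990). Apply this to the range of $\mathcal D$. The resulting plain scheme has size $m'$ and satisfies (9) with $(1+\eta)A$ in place of $A$. The same limit therefore bounds $k$.

For (b), note that $(1+\epsilon)^2-1<1/(10p^3)$ when $\epsilon=1/(30p^3)$. Lemmas 7.2 and 7.4 then apply with a small fixed $\eta$. Smaller values of $\epsilon$ are a special case. ∎

### 7.5 Closeness of Fits

We prove Theorem 5.3. Set $M=\tau^{-1/2}$ and fix $\eta\in(0,1/4)$. We show that the scheme has property $\mathrm T(p-1,1+2\eta,2\eta)$ for large $n$. Lemmas 7.3 and 7.4 then give the theorem.

The fitted vector of (1) is the minimizer of $\|y-v\|_n^2+\lambda\inf\{P(f):f(x_i)=v_i\text{ for all }i\}$. This defines it even if the infimum over $f$ is not attained.

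Choose $I$ so that $P(h_t)\le1+\eta$ on $I^p$, and let $K=\lceil\tau/(\eta\lambda)\rceil$. Take $2K$ equally spaced points $s_k$ spanning $I$. As in Section 7.4, choose $\phi$ with $\phi(s_k)=(-1)^{k+1}$, $|\phi|\le1$ and $|\phi'|\le CK$. For $t\in I^{p-1}$ put
$$f_t=\frac1{2K}\sum_{k=1}^{2K}(-1)^{k+1}h_{(t,s_k)}.$$
Then $P(f_t)\le1+\eta$, and $2Kf_t$ takes values in $\{0,1\}$.

Given a test $F$ in dimension $p-1$, apply Lemma 7.1 to $F\otimes\phi$. We have $\Lambda(F\otimes\phi)=o(\sqrt\tau/\lambda)$. The quadrature error tends to zero because $\lambda\ge1/n$ and $\tau\le n^{-c}$. By (8), after rescaling by a factor $1+o(1)$ we obtain $u_F$ with
$$\|u_F\|_\infty=o(\sqrt\tau/\lambda),\qquad|\langle u_F,f\rangle_n|\le P(f)\ \text{ for all }f,\qquad\langle u_F,f_t\rangle_n=F(t)+o(1).$$

*The functionals.* Take $y=\lambda u_F/2$, which lies in $[-1,1]^n$ for large $n$. Then $L(f)\ge L(0)+\|f\|_n^2$, so the exact fit is zero. The MBS fit $\tilde v$ thus has $\|\tilde v\|_n\le\tau$. Put
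$$\tilde u_F=2(y-\tilde v)/\lambda,\qquad\xi_F(\theta)=\langle\tilde u_F,O\theta\rangle_n.$$
We have $\|\tilde u_F-u_F\|_n\le2\tau/\lambda$. Adding a small positive multiple of $\theta\in\Theta$ to the minimizer of (3) cannot lower the objective. This gives $\xi_F(\theta)\le P_D(\theta)$.

*The points.* As functions of $y$, the optimal values of (1) and (3) are Moreau envelopes. Both vanish at $y=0$, and the gradient of each with respect to $\langle\cdot,\cdot\rangle_n$ is twice its residual vector. Integrating along a segment from $0$ shows that they differ by at most $2\tau$ on $[-1,1]^n$.

For $y=2Kf_t$, the optimal value of (3) is therefore at most
$$2K\lambda(1+\eta)+2\tau\le2K\lambda(1+2\eta).$$
Let $\theta_t$ be a minimizer divided by $2K$. Then
$$P_D(\theta_t)\le1+2\eta,\qquad\|O\theta_t-f_t\|_n^2\le\lambda/K\le\lambda^2/\tau.$$
Consequently,
$$|\xi_F(\theta_t)-\langle u_F,f_t\rangle_n|\le\|\tilde u_F\|_n\frac\lambda{\sqrt\tau}+\frac{2\tau}\lambda\cdot\frac1{2K}\le o(1)+\eta.$$
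This verifies (9). ∎

### 7.6 Growing Dimension

*Proof of Theorem 5.4(a).* Run each of the $p+1$ sampling steps with failure probability $1/(n(p+1))$, and stop if one returns too many rows. By induction, every intermediate measure has at most $(np/\epsilon)^C$ atoms. This gives the running time, and the last sampling step gives the bound on $m$.

Suppose that all steps succeed. Put $F_u(t)=\sum_iu_ih_t(x_i)$ and
$$\Phi_j(u)=\int|F_u|^q\,d\big(\rho^{(j)}\otimes\nu_{j+1}\otimes\dots\otimes\nu_p\big).$$
By the definition of the $\nu_j$, we have $\Phi_0(u)=\int|F_u|^qd\nu^{\otimes p}$.

Fix $t_{j+1},\dots,t_p$. The guarantee of step $j$ holds for every vector, and in particular for the vector with entries $u_i\prod_{k>j}\mathbf 1\{t_k\le x_{ik}\}$. Integrating over the fixed coordinates gives
$$e^{-c\epsilon/p}\Phi_{j-1}(u)\le\Phi_j(u)\le e^{c\epsilon/p}\Phi_{j-1}(u).$$
After the last sampling step, $\|F_u\|_{L_q(\rho)}$ and $\|F_u\|_{L_q(\nu^{\otimes p})}$ agree within a factor $e^{2c\epsilon/q}$ for all $u$.

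For $\zeta=\rho$ or $\zeta=\nu^{\otimes p}$, Hölder duality shows that $u\mapsto\|F_u\|_{L_q(\zeta)}$ is the support function of the compact convex set
$$\Big\{\Big(\int h_t(x_i)g(t)\,d\zeta(t)\Big)_{i\le n}:\|g\|_{L_\ell(\zeta)}\le1\Big\}.$$
So each of these two sets is contained in $e^{2c\epsilon/q}$ times the other. Choose $c$ so that $e^{2c\epsilon\ell/q}\le1+\epsilon$. Adding the free intercept gives (A1) and (A2) with $\delta=0$. An atom at $0$ is absorbed into the intercept, which can only lower $P_\ell$. ∎

*Proof of Theorem 5.4(b).* We reduce from maximum cut. Given a graph on $\{1,\dots,p\}$, let $x^S$ have coordinates $0$ on $S$ and $1/2$ elsewhere. For each edge $\{j,j'\}$, create the observations
$$(x^{\{j\}},1),\qquad(x^{\{j'\}},1),\qquad(x^{\{j,j'\}},-2).$$
Then $\sum_iy_i=0$ and $L(0)=2$. If $t\le x^\emptyset$, the sum $\sum_iy_ih_t(x_i)$ is the size of the cut defined by $\{j:t_j=0\}$. Otherwise the sum is zero.

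Let $\lambda=2k/n$. If every cut has at most $k$ edges, then $2\langle y,f\rangle_n\le\lambda P_1(f)$ for all $f$, and $\min L=2$. If some cut has at least $k+1$ edges, take the corresponding $t$ and $f=h_t/n$. Then $L(f)\le2-n^{-2}$. An approximation with $\epsilon=1/(10n^2)$ separates the two cases. ∎

## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. In *SODA*.

Backurs, A., Dikkala, N., and Tzamos, C. (2016). Tight hardness results for maximum weight rectangles. In *ICALP*.

Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. In *IEEE DSAA*.

Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, 23.

Bibaut, A. F. and van der Laan, M. J. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.

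Braun, G., Fiorini, S., Pokutta, S., and Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40.

Celentano, M., Misiakiewicz, T., and Montanari, A. (2021). Minimum complexity interpolation in random features models. arXiv:2103.15996.

Chan, T. M. (2013). Klee's measure problem made easy. In *FOCS*.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In *STOC*.

Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35.

Fang, B., Guntuboyina, A., and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 49.

Feng, W., Liu, L., and Liu, T. (2024). On deterministically approximating total variation distance. In *SODA*.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62.

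Gajarský, J., Hliněný, P., and Tiwary, H. R. (2018). Parameterized extension complexity of independent set and related problems. *Discrete Applied Mathematics*, 248.

Gnewuch, M., Srivastav, A., and Winzen, C. (2009). Finding optimal volume subintervals with $k$ points and calculating the star discrepancy are NP-hard problems. *Journal of Complexity*, 25.

Kashin, B. S. and Temlyakov, V. N. (1998). On a certain norm and related applications. *Mathematical Notes*, 64.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J. (2022). Lifting with sunflowers. In *ITCS*.

Martin, R. K., Rardin, R. L., and Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38.

Munch, A., Gerds, T. A., van der Laan, M. J., and Rytgaard, H. C. W. (2024). Estimating conditional hazard functions and densities with the highly-adaptive lasso. arXiv:2404.11083.

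Ortiz, B. and Simon, N. (2021). Mesh-based solutions for nonparametric penalized regression. arXiv:2112.03428.

Overmars, M. H. and Yap, C.-K. (1991). New upper bounds in Klee's measure problem. *SIAM Journal on Computing*, 20.

Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281.

Razborov, A. A. (1992). On the distributional complexity of disjointness. *Theoretical Computer Science*, 106.

Salzo, S., Suykens, J. A. K., and Rosasco, L. (2018). Solving $\ell^p$-norm regularization with tensor kernels. In *AISTATS*.

Schuler, A., Wang, M., Hagemeister, A., and van der Laan, M. (2024). Highly adaptive ridge. arXiv:2410.02680.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108.

Woodruff, D. P. and Yasuda, T. (2023). Online Lewis weight sampling. In *SODA*.

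Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43.
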